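# A SHORT PROOF OF LINEAR CONVERGENCE FOR CONVEX HALF-QUADRATIC REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nikolova and Ng stated that the multiplicative half-quadratic iteration eventually reduces the error by a fixed factor at every step. We give a short, self-contained proof. The potential $\phi$ is assumed even, convex and twice differentiable, with $\phi(\sqrt{\cdot})$ concave. In addition, either the observation operator is injective, or $\phi''>0$ and the usual kernel condition holds. The result holds in every norm, including the Euclidean one, in which the iteration need not be a local contraction. The same proof covers the additive form when $0\le\phi''\le1$ and the cost function has a minimizer.

## 1. INTRODUCTION

Let an image $\hat x\in\mathbb R^p$ be estimated from data $y\in\mathbb R^q$ as a minimizer of

$$J(x)=\|Ax-y\|^2+\beta\sum_{i=1}^r\phi(g_i^Tx),\tag{1}$$

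where $A\in\mathbb R^{q\times p}$, $\beta>0$ and $\|\cdot\|$ is the Euclidean norm. Writing $G$ for the matrix with rows $g_i^T$, we assume throughout that

$$\ker A\cap\ker G=\{0\}.\tag{2}$$

*Half-quadratic* (HQ) methods minimize $J$ by solving a sequence of linear systems. The *multiplicative form* is due to Geman and Reynolds [2], and the *additive form* to Geman and Yang [3]. The main theorem of Nikolova and Ng [1] states that the multiplicative iterates satisfy, for some $\mu<1$ and some $k_\infty$,

$$\|x^{(k)}-\hat x\|\le\mu\,\|x^{(k-1)}-\hat x\|,\qquad\forall k\ge k_\infty.\tag{3}$$

The proof sketched in [1] relies on the convergence theorem of Idier [4]. It differentiates the weights, and then bounds the norm of an iteration matrix uniformly near $\hat x$. The details are left to a technical report, which we have not consulted. In the Euclidean norm that matrix bound can fail, as Section 6 shows.

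The later paper [5] bounds root-convergence factors. Other analyses treat such iterations by quadratic majorization [6, 7, 8], and there are general results for EM and majorization algorithms [9, 10, 11, 12]. As far as we know, these give a geometric bound on the error or a contraction in an adapted norm. Neither conclusion implies (3).

Our aim is to prove (3) in full by elementary means. We use one scalar inequality, one linearization at $\hat x$, and a comparison of the eigencomponents of the error. We need no conjugate function, no imported convergence theorem, no derivative of the weights and no continuity of $\phi''$.

The ingredients are classical. The reformulation in Section 2 comes from [6, 7, 8, 13]. The descent step is standard (see [11, Prop. 2.8]), and so is the linearization [9]. The comparison of components adapts Poincaré's argument for recurrences [14], whose matrix version is in [15]. Our contribution is to observe that this argument applies here, because the relevant eigenvalues are nonnegative, and that it replaces the matrix estimates of [1].

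## 2. BASIC FACTS ON THE TWO HQ ITERATIONS

Let $\phi$ be twice differentiable. Given a weight function $w:\mathbb R\to\mathbb R$, put

$$B(x)=2A^TA+\beta\sum_{i=1}^r w(g_i^Tx)\,g_ig_i^T .$$

We check that for each form there is a *bounded continuous* $w$ such that the step $x\mapsto x^+$ is given by

$$B(x)(x^+-x)=-\nabla J(x),\tag{4}$$

and such that

$$\phi(t+h)\le\phi(t)+\phi'(t)h+\tfrac12w(t)h^2,\qquad\forall t,h\in\mathbb R.\tag{5}$$

### 2.1. Multiplicative form

Here we assume that

$$\phi\text{ is even, convex and twice differentiable, and }u\mapsto\phi(\sqrt u)\text{ is concave on }\mathbb R_+.\tag{6}$$

Set $w(t)=\phi'(t)/t$ for $t\ne0$, and $w(0)=\phi''(0)$. Since $\phi'(0)=0$, the function $w$ is continuous. The iteration, given in [1, (14)–(15)] in terms of $\sigma=w/2$, is

$$B(x)\,x^+=2A^Ty.\tag{7}$$

As $w(t)t=\phi'(t)$, we have $\nabla J(x)=B(x)x-2A^Ty$. Hence (7) is (4).

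For $t\neq0$, the concave function $\phi(\sqrt{\cdot})$ has slope $w(t)/2$ at $t^2$. Thus $w$ is nonincreasing in $|t|$, and $0\le w\le w(0)$. The tangent inequality at $t^2$ reads

$$\phi(t+h)\le\phi(t)+\tfrac12w(t)\big((t+h)^2-t^2\big).$$

This is (5) for $t\ne0$, and the case $t=0$ follows by continuity.

### 2.2. Additive form

Here we assume that $0\le\phi''\le1$ and take $w\equiv1$, so that $B$ is constant. The iteration [1, (19)–(20)] is

$$Bx^+=2A^Ty+\beta\sum_{i=1}^r\big(g_i^Tx-\phi'(g_i^Tx)\big)g_i.\tag{8}$$

The right side equals $Bx-\nabla J(x)$, which gives (4). Taylor's formula gives (5).

## 3. LINEAR CONVERGENCE FOR MULTIPLICATIVE FORM

**Theorem 1.** *Assume (2), (6) and one of the following conditions:*

*(i) $A^TA$ is invertible;*

*(ii) $\phi''(t)>0$ for all $t\in\mathbb R$.*

*Then $J$ has a unique minimizer $\hat x$. For every $x^{(0)}$, the iterates $x^{(k)}$ of (7) are well defined and converge to $\hat x$. Moreover, let $N$ be any norm on $\mathbb R^p$. Either $x^{(k)}=\hat x$ for all large $k$, or*

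$$\frac{N(x^{(k+1)}-\hat x)}{N(x^{(k)}-\hat x)}\longrightarrow\nu\in[0,1),\tag{9}$$

*where $\nu$ is an eigenvalue of $M=I-B(\hat x)^{-1}\nabla^2J(\hat x)$. In both cases (3) holds for some $\mu<1$ and some $k_\infty$.*

The hypotheses are among those of [1, Theorem 1], so that theorem follows. We do not use its conditions on the growth of $\phi$, on $\phi''(t)t-2\phi'(t)$, or on $\phi''(t)/t$.

**Proof.** We have $\phi\ge\phi(0)$, so $Ax$ is bounded on each sublevel set of $J$. Under (ii), $\phi(t)\to\infty$ as $|t|\to\infty$, so $Gx$ is bounded there too. By (i) or (2), the sublevel sets are therefore bounded.

*Step 1: convergence.* Letting $h\to0$ in (5) gives $\phi''\le w$. The Hessian

$$\nabla^2J(x)=2A^TA+\beta\sum_{i=1}^r\phi''(g_i^Tx)\,g_ig_i^T$$

is positive definite by (i), or by (ii) and (2). Since $w$ is bounded, there is a constant $L$ with

$$0\prec\nabla^2J(x)\preceq B(x)\preceq LI,\qquad\forall x\in\mathbb R^p.\tag{10}$$

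So the iteration is well defined and $J$ is strictly convex. Its minimizer $\hat x$ exists and is the only zero of $\nabla J$.

Summing (5) over the terms of $J$ gives $J(x+d)\le J(x)+\nabla J(x)^Td+\frac12d^TB(x)d$. With $d=x^+-x$ from (4), this yields

$$J(x)-J(x^+)\ge\tfrac12\nabla J(x)^TB(x)^{-1}\nabla J(x)\ge\frac{\|\nabla J(x)\|^2}{2L}.$$

The values $J(x^{(k)})$ thus decrease to a finite limit, the iterates are bounded, and $\nabla J(x^{(k)})\to0$. Every cluster point is a zero of $\nabla J$, so $x^{(k)}\to\hat x$.

*Step 2: linearization.* Put $e_k=x^{(k)}-\hat x$. If some $e_k$ vanishes, so do all later ones, by (4). Assume then that none vanishes. Write $\hat B=B(\hat x)$ and $C=\nabla^2J(\hat x)$. Since $\nabla J(x^{(k)})=Ce_k+o(\|e_k\|)$ and $B(x^{(k)})^{-1}\to\hat B^{-1}$, equation (4) gives

$$e_{k+1}=Me_k+o(\|e_k\|).\tag{11}$$

The matrix $M$ is similar to the symmetric matrix $I-\hat B^{-1/2}C\hat B^{-1/2}$. By (10), it is diagonalizable with all its eigenvalues in $[0,1)$.

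*Step 3: one eigenvalue takes over.* Decompose $e_k=\sum_\lambda e_k^\lambda$ along the eigenspaces of $M$. Put $a_k(\lambda)=N(e_k^\lambda)$ and $m_k=\max_\lambda a_k(\lambda)>0$. We have $\|e_k\|=O(m_k)$ and $\lambda\ge0$, so projecting (11) gives

$$a_{k+1}(\lambda)=\lambda\,a_k(\lambda)+o(m_k).\tag{12}$$

Say that $\lambda$ *leads* at time $k$ if $a_k(\lambda)=m_k$. Let $\nu$ be the largest eigenvalue that leads infinitely often, and suppose that it leads at a sufficiently large time $k$. No $\lambda>\nu$ leads at time $k+1$, by the choice of $\nu$. No $\lambda<\nu$ does either, because by (12)

$$a_{k+1}(\nu)-a_{k+1}(\lambda)\ge(\nu-\lambda-o(1))\,m_k>0.$$

By induction, $\nu$ leads at all large times. Then (12) gives $m_{k+1}/m_k\to\nu$.

Now fix $\lambda\ne\nu$ and put $\tau_k=a_k(\lambda)/m_k\in[0,1]$. Dividing (12) by $m_k$ gives $\nu\tau_{k+1}=\lambda\tau_k+o(1)$. Taking upper limits, $\nu\limsup\tau_k=\lambda\limsup\tau_k$, so $\tau_k\to0$.

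Every component other than $e_k^\nu$ is therefore $o(m_k)$, and $N(e_k)/m_k\to1$. Together with $m_{k+1}/m_k\to\nu$, this proves (9). For $N=\|\cdot\|$ and any $\mu\in(\nu,1)$ we obtain (3). ⋄

## 4. LINEAR CONVERGENCE FOR ADDITIVE FORM

The second theorem of [1] needs no new argument.

**Theorem 2.** *Let $\phi$ be twice differentiable with $0\le\phi''\le1$. Assume (2) and one of (i), (ii), and suppose that $J$ attains its minimum. Then the conclusions of Theorem 1 hold for the iteration (8), with $w\equiv1$.*

**Proof.** As before $\nabla^2J\succ0$, so $J$ is strictly convex. Let $\hat x$ be its minimizer, and let $\delta>0$ be the minimum of $J-J(\hat x)$ on the unit sphere centered at $\hat x$. By convexity, $J(x)-J(\hat x)\ge\delta\|x-\hat x\|$ outside that sphere, so the sublevel sets are bounded. By Section 2.2, Steps 1–3 now apply unchanged. ⋄

The existence of a minimizer is implicit in the formulation of the problem in [1]. It is automatic under (i), and under (ii) when $\phi$ is even. It cannot be dropped in general: for $p=r=1$, $A=0$, $g_1=1$ and $\phi(t)=\log(1+e^t)$, the iterates tend to $-\infty$.

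## 5. COMPARISON OF THE TWO FORMS

By Step 2, the limit in (9) is at most the spectral radius

$$\rho(M)=1-\min_{v\ne0}\frac{v^TCv}{v^T\hat Bv}.$$

Suppose that both theorems apply. The multiplicative weight then satisfies $w\le\phi''(0)\le1$, while $C$ is the same for both forms. Hence $\rho(M)$ for the multiplicative form is at most $\rho(M)$ for the additive form, in agreement with [1, 5, 8]. This compares the bounds on the rates, not two individual sequences.

## 6. AN EXAMPLE ON THE ROLE OF THE NORM

Step 3 cannot be replaced by a bound on the Euclidean norm of $M$. Take $\phi(t)=\sqrt{1+t^2}$, one of the potentials listed in [1], and

$$J(x)=\big(x_1-\tfrac32\sqrt3\big)^2+(x_2-4x_1)^2+2\phi(x_1).$$

Theorem 1 applies, and $\hat x=(\sqrt3,4\sqrt3)$. Since $w(\sqrt3)=1/2$ and $\phi''(\sqrt3)=1/8$,

$$\hat B=\begin{pmatrix}35&-8\\-8&2\end{pmatrix},\qquad \hat B-C=\begin{pmatrix}3/4&0\\0&0\end{pmatrix},\qquad M=\begin{pmatrix}1/4&0\\1&0\end{pmatrix}.$$

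Thus $\rho(M)=1/4$, but $\|M\|=\sqrt{17}/4>1$. Up to sign, $M$ is the matrix that [1, (24)] bounds by $3/4$. From $\hat x+(\varepsilon,0)$, one step increases the Euclidean error for every small $\varepsilon\ne0$.

The sign of the eigenvalues is also essential. The matrix

$$\begin{pmatrix}0&2\\1/8&0\end{pmatrix}$$

has eigenvalues $\pm1/2$, so it is a contraction in a suitable norm. Yet along the orbit of $(1,0)$, the ratios of successive Euclidean norms alternate forever between $1/8$ and $2$.

## 7. CONCLUDING REMARKS

Under the hypotheses of Theorems 1 and 2, the majorization (5) does two jobs. It forces convergence, and it makes the eigenvalues of $M$ nonnegative. Poincaré's argument then gives (3) in every norm. The result is asymptotic: $k_\infty$ may depend on the starting point and on the norm, and we give no estimate for it.

## 8. REFERENCES

[1] M. Nikolova and M. Ng, "Comparison of the main forms of half-quadratic regularization," in *Proc. IEEE ICIP*, 2002.

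[2] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, pp. 367–383, 1992.

[3] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization," *IEEE Trans. Image Process.*, vol. 4, pp. 932–946, 1995.

[4] J. Idier, "Convex half-quadratic criteria and interacting auxiliary variables for image restoration," *IEEE Trans. Image Process.*, vol. 10, pp. 1001–1009, 2001.

[5] M. Nikolova and M. K. Ng, "Analysis of half-quadratic minimization methods for signal and image recovery," *SIAM J. Sci. Comput.*, vol. 27, pp. 937–966, 2005.

[6] H. Voss and U. Eckhardt, "Linear convergence of generalized Weiszfeld's method," *Computing*, vol. 25, pp. 243–251, 1980.

[7] T. F. Chan and P. Mulet, "On the convergence of the lagged diffusivity fixed point method in total variation image restoration," *SIAM J. Numer. Anal.*, vol. 36, pp. 354–367, 1999.

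[8] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," *IEEE Trans. Image Process.*, vol. 15, pp. 1130–1142, 2006.

[9] K. Lange, "A gradient algorithm locally equivalent to the EM algorithm," *J. R. Statist. Soc. B*, vol. 57, pp. 425–437, 1995.

[10] A. O. Hero and J. A. Fessler, "Convergence in norm for alternating expectation-maximization (EM) type algorithms," *Statistica Sinica*, vol. 5, pp. 41–54, 1995.

[11] K. Lange, J.-H. Won, A. Landeros, and H. Zhou, "Nonconvex optimization via MM algorithms: convergence theory," arXiv:2106.02805, 2021.

[12] R. Douc and S. Le Corff, "Asymptotic convergence of iterative optimization algorithms," arXiv:2302.12544, 2023.

[13] M. Nikolova and R. H. Chan, "The equivalence of half-quadratic minimization and the gradient linearization iteration," *IEEE Trans. Image Process.*, vol. 16, pp. 1623–1627, 2007.

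[14] H. Poincaré, "Sur les équations linéaires aux différentielles ordinaires et aux différences finies," *Amer. J. Math.*, vol. 7, pp. 203–258, 1885.

[15] A. Máté and P. Nevai, "A generalization of Poincaré's theorem for recurrence equations," *J. Approx. Theory*, vol. 63, pp. 92–97, 1990.
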